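# Predicting counter-free parity automata from examples and membership queries by a three-way split of lassos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized polynomial time algorithm that PAC-learns counter-free deterministic parity automata from random ultimately periodic examples and membership queries. It works for every distribution and any number of priorities. These automata recognize exactly the LTL-definable languages. The hypothesis is an efficiently evaluable program, not an automaton.

The result follows from a theorem on nondeterministic automata. Suppose that a language and its complement have Büchi automata with $n$ states in which every accepted word $uv^\omega$ leads to an accepting cycle on at most $k$ copies of $v$. Then the language is learnable, in the same sense, in time polynomial in $n^k$. No assumption on its right congruence is needed. The algorithm cuts each example into three parts and recovers its classification, by a semidefinite program and boosting, from queries that contain only one of the parts.

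## 1 Introduction

Deterministic finite automata can be learned in polynomial time from membership and equivalence queries [2]. Random examples can replace the equivalence queries if one accepts a hypothesis that is probably approximately correct (PAC). For automata on infinite words, examples and queries are lassos, that is, pairs $(u,v)$ standing for $uv^\omega$. Much less is known in this setting. Maler and Pnueli [23] learn deterministic weak automata in polynomial time, and the recent overview in [10] lists no larger class of deterministic $\omega$-automata for which this has been achieved with the standard queries.

Both algorithms reconstruct the right congruence of the target language. This makes automata with an informative right congruence (IRC), which have one state per congruence class, an obvious next candidate. Bohn and Löding [11] extend the passive RPNI algorithm to this class, but they also show that learning it with membership and equivalence queries is as hard as learning arbitrary deterministic automata of the same acceptance type. Their reduction leaves open which restrictions do help a learner that asks queries, short of giving up the nesting of acceptance conditions.

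We show that counter-freeness is such a restriction in the PAC model with membership queries. An automaton is counter-free if no word permutes a set of its states in a nontrivial way. Counter-free deterministic parity automata capture all of LTL, and we learn them in polynomial time whatever the number of priorities (Corollary 9). The learner returns a program that classifies lassos, so this is a result on *prediction* in the sense of [5].

Our main theorem is more general (Theorem 8). It applies whenever the target and its complement have small nondeterministic Büchi automata in which accepted lassos close an accepting cycle within a bounded number of periods. The right congruence of such a language can have exponentially many classes, and the algorithm never constructs it.

The idea is to cut a lasso into a prefix $\alpha$ and two parts $x,y$ of its period. If three lassos have accepting runs that agree at the cuts, then taking one part from each gives another accepted lasso. The same holds for rejected lassos and the automaton for the complement. The learner cannot see which runs agree, but it can query all combinations. For a list of positive examples the answers form a hypergraph that is covered by few cliques. For a list of negative examples they form one that is covered by few independent sets. A semidefinite program distinguishes these cases, and this yields a rule that classifies a lasso without querying it.

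Such a rule still needs the answers to other queries, and these have to be predicted in turn. This is where the third part matters. A run may read the period many times before it enters a cycle, so the prefix has to be extended by copies of the period. Changing the period would then require a further extension, and the number of prefixes to consider would multiply at each step. Separating the prefix from both parts of the period avoids this, and the recursion becomes a dynamic program of polynomial size.

The closest result on $\omega$-automata is due to Angluin, Antonopoulos and Fisman [3]. They predict strongly unambiguous Büchi automata by learning a multiplicity automaton [7] for the lassos. They also show that general nondeterministic Büchi automata are not predictable under cryptographic assumptions, building on [5]. Other learners use families of DFAs [4], or extra queries about the structure of the target automaton [24]. In Section 5 we show that multiplicity automata and the canonical families of DFAs can have superpolynomial size for languages covered by our theorem.

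Measuring size on both a function and its negation goes back to Bshouty's algorithm for functions with a small DNF and a small CNF [13]. Matrices with small covers on both sides are a classical subject of communication complexity [1], which is applied to automata in [19]. Our hypergraph test is an analogue of Lovász's sandwich theorem [22] at the second level of Lasserre's hierarchy [21]. We combine it with the standard hybrid argument, the potential function of RankBoost [17], and Occam's razor [8].

Section 2 fixes the definitions. Section 3 develops two algorithms that do not refer to automata, and Section 4 builds the learner from them. Section 5 treats deterministic automata and compares representations, and Section 6 states what remains open.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and $[m]=\{1,\dots,m\}$. We write $v[i]$ for the $i$-th letter of a word $v$ and $v[1..i]$ for its prefix of length $i$. A *lasso* is a pair $(u,v)\in\Sigma^*\times\Sigma^+$ with *prefix* $u$, *period* $v$ and length $|uv|$.

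For a target language $L\subseteq\Sigma^\omega$ we let $\chi(u,v)=1$ if $uv^\omega\in L$, and $\chi(u,v)=0$ otherwise. A *membership query* returns $\chi(u,v)$ for a lasso that is written out in full.

A nondeterministic Büchi automaton (NBA) has a set of initial states and a set of accepting transitions. A finite path is *good* if it contains an accepting transition. A word is accepted if some run on it takes accepting transitions infinitely often.

A deterministic parity automaton (DPA) has a total transition function $\delta$, extended to words as $\delta^*$, and a priority on each transition. It accepts if the least priority seen infinitely often is even. A deterministic automaton has *counters of length at most $k$* if, whenever $\delta^*(q,v^j)=q$ for some $j\ge1$, this also holds for some $j\in[k]$. For $k=1$ it is called *counter-free*.

**Definition 1.** An NBA *closes within $k$ rounds* if the following holds for every lasso $(u,v)$ such that $uv^\omega$ is accepted. There are a state $p$ and numbers $i\ge0$ and $j\in[k]$ such that $p$ is reachable from an initial state on $uv^i$, and $v^j$ labels a good path from $p$ to $p$.

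For $n\ge2$, let $\mathbb C(n,k)$ be the class of languages $L$ for which there are NBAs $\mathcal A_1$ for $L$ and $\mathcal A_0$ for $\Sigma^\omega\setminus L$, both with at most $n$ states and both closing within $k$ rounds.

**Lemma 2.** *For an NBA with at most $n$ states, one can always take $i=n$ in Definition 1.*

*Proof.* Fix $p$ and take $i$ minimal. On a path to $p$, the states after $u,uv,\dots,uv^i$ are then distinct, so $i<n$. Follow the good cycle for another $n-i$ copies of $v$, reaching a state $p'$. The same cycle, started at $p'$, is a good path on $v^j$. ∎

A *predictor* is a finite description of a function from lassos, or from finite words, to $\{0,1\}$. It is evaluated by a fixed polynomial time algorithm that asks no queries. Its *size* is its length in bits.

A *PAC learner with membership queries* is given bounds on the size of the target, a length bound $\ell$, and numbers $\epsilon,\delta\in(0,1)$. It can ask membership queries, and it can draw lassos from an unknown distribution $D$ on lassos of length at most $\ell$. With probability at least $1-\delta$ it has to return a predictor that differs from $\chi$ on a set of $D$-measure at most $\epsilon$.

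## 3 Separation algorithms

This section shows how to recover the value of a function on a triple from its values on other triples, each of which shares only one component with the given one. We start with the combinatorial test on which this rests.

**Hypergraphs.** A hypergraph $H$ on $[m]$ is a set of three-element subsets of $[m]$, called edges. A set of vertices is a *clique* if all its three-element subsets are edges, and *independent* if none of them is.

Fix $t\ge1$ and let $m=4t^2$. For each $U\subseteq[m]$ with $|U|\le4$ we introduce a number $y_U$. We set $y_\emptyset=1$, and $y_U=0$ if $U$ is not a clique. The remaining $y_U$ are variables with range $[0,1]$.

Let $Y$ be the symmetric matrix indexed by the subsets of $[m]$ of size at most two, with entries $Y_{U,U'}=y_{U\cup U'}$. Let $\lambda(y)$ be the minimum of $0$ and the least eigenvalue of $Y$, and put
$$\varphi(y)=\sum_{i\in[m]}y_{\{i\}}+m^2\lambda(y).$$
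The algorithm $\mathsf{Sep}$ approximates the maximum of $\varphi$ within $1/2$. It returns $1$ if the result exceeds $3t$, and $0$ otherwise.

**Lemma 3.** *$\mathsf{Sep}$ runs in deterministic polynomial time. It returns $1$ if $[m]$ can be partitioned into at most $t$ cliques of $H$. It returns $0$ if $[m]$ can be partitioned into at most $t$ independent sets of $H$.*

*Proof.* The function $\varphi$ is concave, has a Lipschitz constant polynomial in $m$, and can be evaluated to any given precision in polynomial time. Its maximum over a cube can therefore be approximated in polynomial time by the ellipsoid method [18, Section 4.3]. It suffices to show that the maximum is at least $4t$ in the first case and at most $2t$ in the second.

In the first case there is a clique $K$ with $|K|\ge m/t=4t$. Put $y_U=1$ for $U\subseteq K$ and $y_U=0$ otherwise. Then $Y$ is the outer product of a vector with itself, so $\lambda(y)=0$ and $\varphi(y)=|K|$.

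In the second case fix any $y$, and let $I$ be one of the independent sets. Define a vector $q^I$, indexed like $Y$, by
$$q^I_\emptyset=\sqrt2,\qquad q^I_{\{i\}}=1-\sqrt2,\qquad q^I_{\{i,j\}}=\sqrt2-2\qquad(i,j\in I,\ i\ne j),$$
with all other entries zero. The polynomial $\sum_Uq^I_U\prod_{i\in U}\xi_i$ takes the values $\sqrt2$, $1$ and $0$ at the points of $\{0,1\}^I$ with zero, one and two ones, respectively.

Square this polynomial and reduce it by $\xi_i^2=\xi_i$. Let $c_U$ be the resulting coefficients. The square takes the values $2,1,0$ at the points above, so $c_\emptyset=2$, $c_{\{i\}}=-1$ and $c_{\{i,j\}}=0$. Every larger subset $U$ of $I$ fails to be a clique, so $y_U=0$. Hence
$$2-\sum_{i\in I}y_{\{i\}}=\sum_Uc_Uy_U=(q^I)^{\mathsf T}Yq^I\ \ge\ \lambda(y)\,\|q^I\|^2 .$$
Now sum over the sets $I$ of the partition. We have $\sum_I\|q^I\|^2\le2t+m+\binom m2\le m^2$ and $\lambda(y)\le0$. It follows that $2t-\sum_iy_{\{i\}}\ge m^2\lambda(y)$, which says $\varphi(y)\le2t$. ∎

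**Triples.** Let $f\colon A\times B\times C\to\{0,1\}$ be given by an oracle, and let $\sigma\in\{0,1\}$. A set $K$ of triples is *$\sigma$-uniform* if $f(a_1,b_2,c_3)=\sigma$ for any three members $(a_i,b_i,c_i)$ of $K$, not necessarily distinct. For a finite set $S$ of triples, let $S^\sigma$ consist of its members with value $\sigma$. We call $S$ *$t$-covered* if, for both $\sigma$, the set $S^\sigma$ is a union of at most $t$ sets that are $\sigma$-uniform. The algorithm does not know these sets.

A list of $m$ triples $(a_i,b_i,c_i)$ defines a hypergraph on $[m]$: for $i<j<l$, the set $\{i,j,l\}$ is an edge if $f(a_i,b_j,c_l)=1$. A *test* $h$ is such a list with one position left open. Its value $h(\tau)$ is obtained by putting the triple $\tau$ into the open position and applying $\mathsf{Sep}$ to the hypergraph. Each potential edge uses at most one component of $\tau$.

The algorithm $\mathsf{Split}$ collects tests until their sum separates $S^1$ from $S^0$.

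> **Algorithm 1: $\mathsf{Split}$**
>
> **Input:** $t$, a $t$-covered set $S$, and an oracle for $f$.
>
> 1. If $S^0$ or $S^1$ is empty, return a constant rule.
> 2. Put $m=4t^2$, $\eta=1/(4m)$, and $\mathrm{sc}(\tau)=0$ for all $\tau\in S$.
> 3. Give each $\tau\in S^1$ the weight $(1+\eta)^{-\mathrm{sc}(\tau)}$ and each $\tau\in S^0$ the weight $(1+\eta)^{\mathrm{sc}(\tau)}$. Let $W_\sigma$ be the total weight of $S^\sigma$, and $\mu_\sigma$ the normalized distribution on $S^\sigma$.
> 4. If $W_0W_1<1$, return the rule "answer $1$ iff the sum of the kept tests is at least $\min_{\tau\in S^1}\mathrm{sc}(\tau)$".
> 5. Draw a test $h$ as follows. Choose the open position uniformly from $[m]$. Independently fill each earlier position from $\mu_1$ and each later position from $\mu_0$.
> 6. If $\mathbb E_{\mu_1}h-\mathbb E_{\mu_0}h\ge2\eta$, keep $h$ and add it to $\mathrm{sc}$. In either case continue with step 3.

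The triples that occur in kept tests are the *references* of the rule.

**Lemma 4.** *For a nonempty $t$-covered set $S$, the algorithm $\mathsf{Split}$ runs in expected time polynomial in $t$ and the size of $S$. It returns a rule with at most $2048\,t^6\ln|S|$ references, counted with repetitions, all from $S$.*

*Let $A',B',C'$ be the sets of first, second and third components of the references. For every $(a,b,c)\in S$, the rule computes $f(a,b,c)$ in polynomial time from the values of $f$ on*
$$\{a\}\times B'\times C',\qquad A'\times\{b\}\times C',\qquad A'\times B'\times\{c\}.$$

*Proof.* The rule stores the values of $f$ on $A'\times B'\times C'$. Together with the listed values, these determine the hypergraphs of all its tests.

Suppose that $W_0W_1<1$. For $\tau\in S^1$ and $\tau'\in S^0$ we have $(1+\eta)^{\mathrm{sc}(\tau')-\mathrm{sc}(\tau)}\le W_0W_1<1$. Thus $\mathrm{sc}(\tau')<\mathrm{sc}(\tau)$, and the returned rule is correct on $S$.

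Next we bound the probability of keeping a test. Let $\pi_i$ be the probability that $\mathsf{Sep}$ returns $1$ on a list whose first $i$ entries are drawn from $\mu_1$ and whose other entries are drawn from $\mu_0$. Positions whose entries lie in a common $1$-uniform set form a clique. Positions whose entries lie in a common $0$-uniform set are independent. So Lemma 3 gives $\pi_m=1$ and $\pi_0=0$.

The difference computed in step 6 therefore has expectation $\frac1m\sum_{i=1}^m(\pi_i-\pi_{i-1})=\frac1m$. As it never exceeds $1$, it is at least $\frac1{2m}=2\eta$ with probability at least $\frac1{2m}$.

Finally, let $h$ be a kept test, and put $p=\mathbb E_{\mu_1}h$ and $q=\mathbb E_{\mu_0}h$. The update multiplies $W_0W_1$ by
$$\Bigl(1-\frac{\eta p}{1+\eta}\Bigr)(1+\eta q)\ \le\ \exp\bigl(-\eta(p-q)+\eta^2\bigr)\ \le\ \exp(-\eta^2).$$
Initially $W_0W_1\le|S|^2/4$, so at most $32m^2\ln|S|$ tests are kept. They contain at most $32m^3\ln|S|=2048\,t^6\ln|S|$ references. All weights are rational numbers of polynomial length, so sampling and evaluating a test takes expected polynomial time. ∎

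## 4 Learning from examples and membership queries

Throughout this section we fix $L\in\mathbb C(n,k)$, with automata $\mathcal A_0,\mathcal A_1$ that are used only in the proofs. We put $t=2k^2n^{2k}$. Given $s$ examples, our goal is a predictor that is correct on all of them and whose size depends only polylogarithmically on $s$.

We call $\mathsf{Split}$ once for each position in a word, and the references of one call generate the input of the next. The following bound shows that their number does not build up. Let
$$\kappa=2048\,t^6,\qquad \rho=\rho(s)=16\kappa^2\lceil\log_2 2s\rceil .$$
Then
$$\kappa\ln\bigl(s(\rho^2+1)\bigr)\le\kappa\ln(2s)+2\kappa\sqrt\rho\le\rho. \tag{1}$$
So on a $t$-covered set of at most $s(\rho^2+1)$ triples, $\mathsf{Split}$ returns at most $\rho$ references.

**Prefixes.** We first treat examples that all have the same period.

**Lemma 5.** *There is a randomized algorithm $\mathsf{Prefix}$ with membership queries that, given $n$, $k$, a period $w$ and a set $U$ of $s$ words of length at most $\ell$, returns a predictor $P$ with $P(u)=\chi(u,w)$ for all $u\in U$. The size of $P$ is polynomial in $t,\ell,|\Sigma|$ and $\log 2s$. The expected running time is polynomial in $t,\ell,|\Sigma|,|w|$ and $s$.*

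*Proof.* Let $g(x,z)=\chi(xz,w)$. We regard $g$ as a function of triples with a constant third component, which we omit.

Every finite set of pairs is $n$-covered, and hence $t$-covered. Indeed, for a state $q$ of $\mathcal A_\sigma$, consider the pairs $(x,z)$ such that some accepting run of $\mathcal A_\sigma$ on $xzw^\omega$ is in $q$ after $x$. They form a $\sigma$-uniform set.

Let $Z_\ell=\{\varepsilon\}$. For $i=\ell-1,\dots,0$, apply $\mathsf{Split}$ to
$$S_i=\{(u[1..i],\ u[i+1]\,z): u\in U,\ |u|>i,\ z\in Z_{i+1}\}.$$
Let $X_i$ be the set of first components of the references. Let $Z_i$ consist of their second components and $\varepsilon$. By induction and (1), $|X_i|\le\rho$ and $|Z_i|\le\rho+1$. The words in $Z_i$ have length at most $\ell-i$. The predictor stores these sets, the rules, and the values of $g$ on $\{\varepsilon\}\times Z_0$ and on each $X_i\times\Sigma Z_{i+1}$.

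On input $u\in U$ it computes $g(u[1..i],z)$ for all $z\in Z_i$, for $i=0,\dots,|u|$. For $i=0$ these values are stored.

For the step from $i$ to $i+1$, let $x=u[1..i]$, $a=u[i+1]$ and $z\in Z_{i+1}$. Then $g(xa,z)=g(x,az)$ and $(x,az)\in S_i$. To compute this value, the rule needs $g$ on $\{x\}\times Z_i$, which is already known, and on $X_i\times\{az\}$, which is stored. At the end the predictor returns $g(u,\varepsilon)$. ∎

**Periods.** For $\alpha,x\in\Sigma^*$ and $y\in\Sigma^+$ we now let
$$f(\alpha,x,y)=\chi(\alpha,xy).$$
Arbitrary sets of such triples need not have small covers (see Example 10). We call $(\alpha,x,y)$ *settled* if $\alpha$ ends with $(xy)^n$. Appending $(xy)^n$ to the first component makes a triple settled and does not change its value.

**Lemma 6.** *Every finite set of settled triples is $t$-covered.*

*Proof.* Let $(\alpha,x,y)$ be settled with value $\sigma$. By Lemma 2, the automaton $\mathcal A_\sigma$ has a state $p_0$ that is reachable on $\alpha$, and a good cycle
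$$p_0\xrightarrow{x}q_0\xrightarrow{y}p_1\xrightarrow{x}\cdots\xrightarrow{x}q_{j-1}\xrightarrow{y}p_0$$
with $j\le k$. Fix such a cycle and one good segment among its $2j$ segments. The *type* of the triple consists of $j$, the displayed sequence of states, and the position of that segment. For each $\sigma$ there are at most $\sum_{j\le k}2j\,n^{2j}\le t$ types.

Suppose that $(\alpha_i,x_i,y_i)$, for $i=1,2,3$, have value $\sigma$ and the same type. Then $p_0$ is reachable on $\alpha_1$. Take the $x$-segments from the second cycle and the $y$-segments from the third. This gives a cycle at $p_0$ on $(x_2y_3)^j$. It is good, because the distinguished segment is good in both cycles. Hence $\mathcal A_\sigma$ accepts $\alpha_1(x_2y_3)^\omega$, and the triples of one type form a $\sigma$-uniform set. ∎

The algorithm $\mathsf{Lasso}$ goes through the positions of the period from right to left. At level $i$ it produces a small set $V_i$ of *contexts* $(\beta,z)$. A context poses the following question about a period $v$: what is $\chi(\beta,v[1..i]\,z)$?

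For a lasso $(u,v)$ and $i<|v|$, its *tasks* at level $i$ are the contexts in $V_{i+1}$ if $i+1<|v|$, and the single context $(u,\varepsilon)$ if $i+1=|v|$. With $x=v[1..i]$ and $a=v[i+1]$, the *triple of the task* $(\beta,z)$ is
$$\bigl(\beta\,(xaz)^n,\ x,\ az\bigr). \tag{2}$$
This triple is settled, and its value is $\chi(\beta,v[1..i+1]\,z)$.

> **Algorithm 2: $\mathsf{Lasso}$**
>
> **Input:** $n$, $k$, and a set $E$ of at most $s$ lassos of length at most $\ell$.
>
> 1. Put $V_\ell=C_\ell=\emptyset$.
> 2. For $i=\ell-1,\dots,0$:
>    - Let $S_i$ be the set of triples of all tasks at level $i$ of all $(u,v)\in E$ with $|v|>i$.
>    - Compute a rule for $S_i$ with $\mathsf{Split}$. Let $A_i,B_i,C_i$ be the sets of first, second and third components of its references, and put $V_i=A_i\times C_i$.
>    - Let $U_i$ be the set of first components of $S_i$. For each word $w\in B_iC_i$, compute a predictor $P_{i,w}$ for $U_i$ and the period $w$ with $\mathsf{Prefix}$.
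>    - Query the table of values of $f$ on $A_i\times B_i\times\Sigma(C_{i+1}\cup\{\varepsilon\})$.
> 3. Query the table of values of $\chi$ on $V_0$.
> 4. Return the sets $A_i,B_i,C_i$, the rules, the tables, and the predictors $P_{i,w}$.

The large sets $S_i$ and $U_i$ are not part of the output.

**Proposition 7.** *For $L\in\mathbb C(n,k)$, the output of $\mathsf{Lasso}$ is a predictor that agrees with $\chi$ on $E$. Its size is polynomial in $n^k,\ell,|\Sigma|$ and $\log 2s$. The expected running time is polynomial in $n^k,\ell,|\Sigma|$ and $s$.*

*Proof.* By Lemma 6, each $S_i$ is a valid input for $\mathsf{Split}$.

We first describe the evaluation on a lasso $(u,v)$ and show that it is correct for $(u,v)\in E$. It proceeds in stages $i=0,\dots,|v|-1$. The invariant is that, before stage $i$, the values
$$\chi(\alpha,v[1..i]\,y)\qquad\text{for }(\alpha,y)\in V_i$$
are known. For $i=0$ they are stored.

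In stage $i$ the predictor forms, for each task, the triple $(\alpha^*,x,az)$ given by (2). This triple lies in $S_i$. By Lemma 4, the rule of level $i$ computes its value from three groups of values.

- The values $f(\alpha^*,x',y')$ with $x'\in B_i$ and $y'\in C_i$. They equal $P_{i,x'y'}(\alpha^*)$, because $\alpha^*\in U_i$.
- The values $f(\alpha',x,y')$ with $\alpha'\in A_i$ and $y'\in C_i$. They are known by the invariant.
- The values $f(\alpha',x',az)$ with $\alpha'\in A_i$ and $x'\in B_i$. They are stored, because $z\in C_{i+1}\cup\{\varepsilon\}$.

If $i+1<|v|$, the values of the tasks establish the invariant for $i+1$. If $i+1=|v|$, the only task has value $\chi(u,v)$, which is returned. The same computation is defined on every lasso of length at most $\ell$, whether or not it belongs to $E$.

We now bound the sizes. If $|V_{i+1}|\le\rho^2$, then $|S_i|\le s(\rho^2+1)$. By (1), each of $A_i,B_i,C_i$ then has at most $\rho$ elements, and so $|V_i|\le\rho^2$.

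The words in $B_i$ have length $i$. By downward induction, the third components in $S_i$ have length between $1$ and $\ell-i$. All periods that occur therefore have length at most $\ell$. Each level adds at most $n\ell$ letters to a prefix, so the words in $U_i$ and $A_i$ have length at most $\ell+n\ell^2$.

There are at most $\ell\rho^2$ calls to $\mathsf{Prefix}$, each on at most $s(\rho^2+1)$ words. The bounds on size and running time now follow from Lemmas 4 and 5. An evaluation treats at most $\ell\rho^2$ tasks. Each needs one application of a rule and at most $\rho^2$ evaluations of prefix predictors, so an evaluation takes polynomial time. ∎

**Theorem 8.** *The class $\mathbb C(n,k)$ is PAC-learnable with membership queries, with predictors as hypotheses, by a randomized algorithm that is given $n$ and $k$. Its running time is polynomial in $n^k$, $\ell$, $|\Sigma|$, $1/\epsilon$ and $1/\delta$.*

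*Proof.* Draw $s$ lassos and apply $\mathsf{Lasso}$. By Proposition 7, the result has size at most $b(s)=K(\log_2 2s)^{c}$, where $K$ is polynomial in $n^k,\ell,|\Sigma|$ and $c$ is an absolute constant. There are at most $2^{b(s)+1}$ predictors within this size.

A fixed predictor with error greater than $\epsilon$ is correct on all $s$ examples with probability at most $e^{-\epsilon s}$. Choose $s$ such that
$$\epsilon s\ge b(s)+1+\ln(2/\delta).$$
Since $b(s)=O(K\sqrt s)$, a polynomial $s$ suffices. With probability at least $1-\delta/2$, every predictor of size at most $b(s)$ that is correct on the examples then has error at most $\epsilon$.

To obtain a worst-case time bound, stop the computation after $2/\delta$ times the bound on its expected running time. By Markov's inequality this happens with probability at most $\delta/2$. ∎

## 5 Counter-free automata

In a parity automaton, a single transition of least priority witnesses that a cycle is accepting, and equally that it is rejecting. This provides both of the NBAs that Theorem 8 requires.

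**Corollary 9.** *Fix $k\ge1$. DPAs with $N$ states and counters of length at most $k$ are PAC-learnable with membership queries, with predictors as hypotheses, in time polynomial in $N,\ell,|\Sigma|,1/\epsilon$ and $1/\delta$, for any number of priorities. In particular this holds for counter-free DPAs.*

*For generalized Büchi conditions with $g$ sets, and for Rabin or Streett conditions with $g$ pairs, the same holds with an additional factor $2^{O(g)}$.*

*Proof.* Let the DPA use $d\le N|\Sigma|$ priorities. The NBA $\mathcal A_1$ starts in a copy of its transition system that has no accepting transitions. Along any transition it may move to a further copy, indexed by an even priority $c$. That copy keeps only the transitions of priority at least $c$, and those of priority $c$ are accepting. This NBA recognizes $L$ and has at most $N(d+1)$ states.

Suppose that $uv^\omega\in L$, and let $q$ be the state of the DPA after $uv^N$. Some power of $v$ leads from $q$ back to $q$, so $v^j$ does for some $j\le k$. The least priority $c$ on this cycle is even. The copy of $q$ with index $c$ is reachable on $uv^N$ and has a good cycle on $v^j$. Thus $\mathcal A_1$ closes within $k$ rounds. The odd priorities give $\mathcal A_0$ in the same way.

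For the other conditions, mark each transition with the acceptance sets that contain it. There are at most $2g$ marks, and acceptance depends only on the set $M$ of marks seen infinitely often. We use one copy for each accepting $M$ in $\mathcal A_1$, and one for each rejecting $M$ in $\mathcal A_0$.

The copy for $M$ keeps the transitions whose marks all lie in $M$. It also stores a set $X\subseteq M$, initially empty. A transition may add any of its marks to $X$, or none. If the result is $M$, the transition is accepting and $X$ is reset to $\emptyset$.

On a cycle with marks $M$, a run can collect each mark once and add nothing after the reset. This is a good cycle at $X=\emptyset$. So both NBAs close within $k$ rounds, and they have at most $N(1+3^{2g})$ states. ∎

Counter-free deterministic Muller automata recognize exactly the LTL-definable languages (see [12, 16, 25]). The same is true of counter-free DPAs. The latest appearance record that turns a Muller condition into a parity condition introduces no counters, because reading a sequence of transitions twice changes the record in the same way as reading it once.

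An example is the language of words that contain $aaaa$ or $bbbb$ infinitely often, which the algorithm Sprout of [11] cannot learn. It is recognized by the counter-free automaton that stores the last three letters.

We finish by comparing the parameter $n$ with the representations used by earlier learners. Several of them work with the language $L_{\$}$ of finite words $u\$v$ such that $uv^\omega\in L$ [14]. This language can be hard to represent even nondeterministically, so Corollary 9 does not follow by applying a learner for finite automata to it.

**Example 10.** Let $\Sigma=\{0,1\}$ and $r\ge1$. Read the input in blocks of $2r$ letters, and accept if, for every $i\in[r]$, letters $i$ and $r+i$ of the $i$-th block agree. This takes a DPA with $O(r^2)$ states whose only cycles are the loops on two sinks, so it is counter-free.

For $x,y\in\Sigma^r$ we have $\chi(\varepsilon,xy)=1$ exactly if $x=y$. This is an identity matrix of order $2^r$. Every NFA and every multiplicity automaton for $L_{\$}$ therefore has at least $2^r$ states.

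This particular obstacle disappears if one first learns the right congruence. But that is too expensive for $\mathbb C(n,1)$. Consider the words over $\{0,1,\#\}$ that contain $\#$ and have the letter $1$ exactly $r$ positions before the first $\#$. This language has at least $2^r$ residuals, and it lies in $\mathbb C(O(r),1)$. Moreover, a superpolynomial gap remains when the right congruence is trivial. The construction uses iterated AND-OR formulas, in the spirit of [20].

**Proposition 11.** *For infinitely many $n$ there is a prefix-independent language in $\mathbb C(n,1)$, over an alphabet of size $O(\log^2n)$, such that the matrix $(\chi(\varepsilon,xy))_{x,y\in\Sigma^+}$ has rank $n^{\Omega(\log n)}$ over every field.*

*Proof.* Let $G_0$ be a variable, and let $G_{h+1}=(G_h\wedge G_h)\vee(G_h\wedge G_h)$, where the four copies have disjoint variables. The alphabet consists of the $4^h$ variables of $G_h$ and a letter $\#$. Given a word, let a variable be true if it occurs only finitely often. The word belongs to $L_h$ if this assignment satisfies $G_h$.

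By induction, $G_h$ has a monotone DNF with $2^{2^h-1}$ terms and a monotone CNF with $4^{2^h-1}$ clauses, where each term and each clause has $2^h$ variables. An NBA for $L_h$ guesses a term and eventually forbids its letters. An NBA for the complement guesses a clause and repeatedly collects its letters, as in the proof of Corollary 9. Both close within one round and have at most $n=8^{2^h}$ states.

Write $G_h$ as a multilinear polynomial. It has no constant term, and the recursion has the form $G'G''+G'''G''''-G'G''G'''G''''$. So no monomials cancel, and all coefficients are $\pm1$. Their number $m_h$ satisfies $m_0=1$ and $m_{h+1}=2m_h^2+m_h^4$. Hence $m_h\ge3^{4^{h-1}}=n^{\Omega(\log n)}$ for $h\ge1$.

For each set $X$ of variables, let $w_X$ consist of $\#$ followed by the variables outside $X$. If $c_T$ is the coefficient of the monomial with variable set $T$, then
$$\chi(\varepsilon,w_Xw_{X'})=\sum_{T\subseteq X\cap X'}c_T .$$
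This submatrix equals $Z\operatorname{diag}(c)Z^{\mathsf T}$, where $Z$ is the unitriangular matrix of set inclusion. Its rank is $m_h$ over every field. ∎

For these languages, every multiplicity automaton for $L_{\$}$ has superpolynomial size. The same holds for the canonical families of DFAs from [4], since their leading automaton is trivial here and their single progress automaton accepts exactly the periods $v$ with $v^\omega\in L$.

## 6 Conclusion

We have shown that counter-free deterministic parity automata can be predicted in polynomial time from random examples and membership queries, with no bound on the number of priorities. More generally, time polynomial in $n^k$ suffices if a language and its complement have NBAs with $n$ states that close within $k$ rounds. The learner relies on exchanging parts of lassos, and it needs neither a right congruence nor a canonical automaton.

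We do not settle the learnability of arbitrary DPAs. Every NBA with $n$ states closes within $n$ rounds, but the number of types in Lemma 6 is then exponential. Replacing the period by a power does not help directly, since doing so at every level of $\mathsf{Lasso}$ multiplies the length of the periods each time.

We also leave open whether counter-free DPAs can be identified exactly in polynomial time with membership and equivalence queries. A further question is whether the predictor can be replaced by an automaton, for instance a history-deterministic one [6, 9] or a layered one [15].
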